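# BIRD: The Price of Corruption in Polynomial-Time Reinforcement Learning Is Quadratic

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic Markov decision processes with bandit feedback in which an adversary perturbs the transitions and losses of an unknown nominal model. Regret is measured in the environments actually played. If episode $t$ is perturbed by $c_t\in[0,1]$, the best known regret over $T$ episodes is of order $\sqrt T+\sum_t c_t$. We propose Bias-Injected Robust Descent (BIRD), a polynomial-time algorithm with regret of order $\sqrt T+\sum_t c_t^2$, up to factors polynomial in the size of the MDP and in $\log T$. It needs no knowledge of the corruption. More precisely, its corruption term is the inner product of the sorted transition corruptions with the sorted total corruptions. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time learner improves this term by more than such factors. The algorithm adapts the bias injection of Zhang (2026) to transitions that change in every episode.

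## 1 Introduction

This paper concerns episodic Markov decision processes (MDPs) with corrupted transitions and losses (Lykouris et al., 2021; Chen et al., 2021; Wei et al., 2022; Jin et al., 2023). In episode $t$, an adversary moves each next-state distribution of a nominal MDP by at most $\alpha_t$ in total variation, and it also changes the losses. Let $c_t\ge\alpha_t$ be the larger of the two changes. The learner sees only its own trajectories and competes with the best fixed Markov policy on the corrupted sequence.

Wei et al. (2022) obtain regret $\tilde O(\sqrt T+\sum_t c_t)$, and Jin et al. (2023) improve this to $\tilde O(\sqrt T+\sum_t\alpha_t)$. Throughout, $\tilde O$ hides factors polynomial in $\log T$, the number of states $X$, and the number of actions $A$.

Two lower bounds suggest that a linear price is necessary, but neither covers small, persistent corruption in this setting. The bound of Wu et al. (2021) measures regret in the nominal MDP, where the learner does not actually play. The bound of Tian et al. (2021) uses corruptions of constant size, for which $c_t$ and $c_t^2$ have the same order. This leaves the following question:

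> *What is the smallest price that a polynomial-time learner can pay for a given amount of corruption?*

**Contributions.** We answer this question up to factors polynomial in $X$, $A$ and $\log T$. Let $\alpha^\downarrow$ and $c^\downarrow$ be the two sequences sorted in nonincreasing order, and define

$$\Gamma\triangleq\sum_{t=1}^T\alpha_t^\downarrow c_t^\downarrow\le\min\Big\{\sum_t c_t^2,\ \sum_t\alpha_t\Big\}.$$

BIRD has regret $\tilde O(\sqrt T+\Gamma)$ without knowing the nominal MDP or the corruption (Theorem 3.3). Improving on $\Gamma$ is NP-hard, even with a known nominal MDP and full information (Theorem 5.1).

| Corruption in every episode | Jin et al. (2023) | This paper (tight in polynomial time) |
|---|---|---|
| transitions by $\varepsilon$, losses by at most $\varepsilon$ | $\sqrt T+\varepsilon T$ | $\sqrt T+\varepsilon^2T$ |
| transitions by $\varepsilon$, losses by $c\ge\varepsilon$ | $\sqrt T+\varepsilon T$ | $\sqrt T+\varepsilon cT$ |
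| transitions by $\varepsilon$, arbitrary losses | $\sqrt T+\varepsilon T$ | $\sqrt T+\varepsilon T$ |

In the first row, $\sqrt T$ regret survives corruption of size $T^{-1/4}$ per episode. Earlier bounds required size $T^{-1/2}$.

Our starting point is an idea of Zhang (2026) for fixed transitions: adding a value difference to the loss estimate turns the transition error into a product of two gaps. To use it under corruption, we introduce (i) an estimator that places the whole product on the comparator's side; (ii) a near-optimal comparator whose values are close to the nominal optimal values at every state; and (iii) a way of estimating those values that works even at states reached only through corruption.

### 1.1 Related Work

**Fixed transitions.** Zhang (2026) and Li and Tsuchiya (2026) settle the minimax regret for adversarial losses with an unknown, fixed transition. From Zhang we take the injected bias and the fair coin that separates value estimation from the update. The injected term is a potential-based shaping (Ng et al., 1999). Errors of product form are also familiar from doubly robust policy evaluation (Kallus and Uehara, 2020).

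**Changing transitions.** With arbitrary transitions, no-regret learning is computationally hard (Even-Dar et al., 2004; Abbasi-Yadkori et al., 2013). Under bandit feedback, its regret is also exponential in the horizon (Tian et al., 2021; Wang et al., 2026). Schlisselberg et al. (2026) confine the adversary to a few layers. In the continuing setting, Yu and Mannor (2009) obtain an average regret that is linear in the range of the transitions.

The closest work is Jin et al. (2023). Like them, we use a log-barrier (Lee et al., 2020), a bonus that creates negative regret, and subsampled base learners under a master (Agarwal et al., 2017). Our dependence on corruption is better than theirs, while our polynomial dependence on $X$ and $A$ is worse.

## 2 Preliminaries

**Problem setting.** The state space $\mathcal X$ is partitioned into layers $\mathcal X_0=\{x_0\},\mathcal X_1,\dots,\mathcal X_L=\{x_L\}$, and transitions lead from each layer to the next. A *pair* is a state-action pair $z=(x,a)$ with $x\neq x_L$. We assume $A,T\ge2$.

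An oblivious adversary fixes transitions $P_t$ and losses $\ell_t$ with values in $[0,1]$, for $t\le T$. Episode $t$ starts at $x_0$. At a pair $z$, the learner suffers and observes a loss in $[0,1]$ with conditional mean $\ell_t(z)$, and moves to a state drawn from $P_t(\cdot|z)$. As in Schlisselberg et al. (2026), its actions may depend on everything it has seen, including the current episode. The word *policy* always means a Markov policy.

Let $Y_t$ be the learner's total loss in episode $t$, and let $J_t(\pi)$ be the expected loss of policy $\pi$ in that episode. The regret is

$$\mathrm{Reg}\triangleq\mathbb E\sum_{t=1}^TY_t-\min_\pi\sum_{t=1}^TJ_t(\pi).$$

**Corruption.** For transitions $P',P''$, let $\mathrm{TV}(P',P'')(z)$ be the total variation distance between $P'(\cdot|z)$ and $P''(\cdot|z)$. Fix any nominal MDP $(P,\ell)$, and set

$$\alpha_t\triangleq\max_z\mathrm{TV}(P_t,P)(z),\qquad c_t\triangleq\max\{\alpha_t,\|\ell_t-\ell\|_\infty\},\qquad\bar c\triangleq\frac1T\sum_tc_t.$$

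Up to factors polynomial in $L$, $\alpha_t$ and $c_t$ are the measures of Jin et al. (2023) and Wei et al. (2022), respectively. Our algorithm does not depend on $(P,\ell)$, so its guarantee holds for the best choice.

**Occupancy measures and values.** Let $q^{P',\pi}$ give the probabilities of visiting each pair and each state under $(P',\pi)$. Let $\mathcal Q(P')$ be the polytope of these vectors, indexed by pairs. We write $V^{P',\pi}(x;f)$ for the expected sum of $f$ from state $x$, and $V^*$ for the optimal value function of the nominal MDP. For a function $\varphi$ on states with $\varphi(x_L)=0$, we write $P'\varphi-\varphi$ for the function $(x,a)\mapsto\sum_{x'}P'(x'|x,a)\varphi(x')-\varphi(x)$.

**Two lemmas.** The first lemma is standard. The second splits $\Gamma$ into costs that add over episodes. Both are proved in Appendix A.

**Lemma 2.1.** *Let trajectories and occupancy measures start from any fixed state $x$, and let $\ell',\ell''$ take values in $[0,1]$.*

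*(a) $\langle q^{P',\pi},P'\varphi-\varphi\rangle=-\varphi(x)$.*

*(b) $|V^{P',\pi}(x;\ell')-V^{P'',\pi}(x;\ell'')|\le\langle q^{P',\pi},\,|\ell'-\ell''|+(L-1)\mathrm{TV}(P',P'')\rangle$.*

*(c) The trajectory laws of $\pi$ under $P'$ and $P''$ are within total variation distance $\langle q^{P',\pi},\mathrm{TV}(P',P'')\rangle$.*

**Lemma 2.2.** *There are convex functions $\Phi,\Psi:[0,1]\to[0,1]$ such that, for all $u,v\in[0,1]$,*

$$uv\le\Phi(u)+\Psi(v),\qquad\Psi(v)\le v^2/2,\qquad\sum_t\big(\Phi(\alpha_t)+\Psi(c_t)\big)=\Gamma.$$

**Other notation.** Let $n\triangleq XA$, $\iota\triangleq\ln(nT)$, and $\Lambda\triangleq n\iota$. The notation $O(\cdot)$ hides absolute constants. Define $\omega_t\triangleq\Phi(\alpha_t)+\Psi(c_t)+\Psi(\bar c)\in[0,2]$. Jensen's inequality gives $\sum_t\omega_t\le2\Gamma$.

Given counts $K(z)$ of visits and $K(x'|z)$ of successors, the *smoothed model* is

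$$\hat P(x'|z)=\frac{K(x'|z)+1}{K(z)+|\mathcal X_{h+1}|}\qquad\text{for $z$ in layer $h$ and }x'\in\mathcal X_{h+1}.\tag{1}$$

Under $\hat P$, every policy reaches every state with probability at least $1/(T+X)$.

## 3 Bias-Injected Robust Descent

Section 3.1 recalls how a linear price is obtained. Section 3.2 shows how an injected bias changes that argument, and Section 3.3 constructs the value estimate it needs. Section 3.4 states the algorithm and its guarantee.

### 3.1 Review of Robust Mirror Descent

For a compact convex set $\Omega\subseteq[\nu,1]^d$ with $\nu>0$, define the procedure $\mathrm{MD}(\Omega,\eta)$ as follows. Let $D$ be the Bregman divergence of the log-barrier $-\sum_i\ln p(i)$, and let $p_1$ minimize the barrier on $\Omega$. Put $R_0(i)=1$ and $R_t(i)=\max_{s\le t}1/p_s(i)$. On input $g_t$, update

$$p_{t+1}=\arg\min_{p\in\Omega}\big\{\eta\langle p,g_t-b_t\rangle+D(p,p_t)\big\},\qquad b_t=\frac{R_t-R_{t-1}}{4\eta}.$$

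Telescoping bonuses of this kind appear in Foster et al. (2020) and Zimmert and Lattimore (2022).

**Lemma 3.1.** *If $\eta|p_t(i)g_t(i)|\le1/4$ for all $t$ and $i$, then for every $u\in\Omega$ and every $\tau$,*

$$\sum_{t\le\tau}\langle p_t-u,g_t\rangle\le\frac{2d\ln(e/\nu)}\eta+2\eta\sum_{t\le\tau}\sum_i\big(p_t(i)g_t(i)\big)^2-\frac{\langle u,R_\tau\rangle}{4\eta}.$$

Suppose we run this procedure over the occupancy measures of an estimated transition, with importance-weighted losses. Corruption makes the visit probabilities wrong by about $\alpha_t$. The comparator's estimated loss is then biased by about $\alpha_t\sum_zu(z)/p_t(z)$. The negative term cancels this bias when $1/\eta$ is of order $\sum_t\alpha_t$, and the first term then charges the same amount. This is the mechanism behind the bound of Jin et al. (2023).

### 3.2 General Idea: Injecting a Bias on the Comparator's Side

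Let $\hat q_t=q^{\hat P_t,\pi_t}$ be a positive iterate, and let $q_t=q^{P_t,\pi_t}$. Let $\hat V_t$ be a value estimate fixed before the episode, with $\hat V_t(x_L)=0$. With probability $1/2$, the episode is an *update episode*. In that case we play $\pi_t$ and set

$$g_t(x,a)=\frac{2\cdot\mathbf 1\{(x,a)\text{ is visited}\}}{\hat q_t(x,a)}\big(y+\hat V_t(x')-\hat V_t(x)\big),\tag{2}$$

where $y$ and $x'$ are the loss and successor observed at $(x,a)$. Otherwise $g_t=0$.

Write $\mathbb E_t$ for expectation given the past. Let $\delta_t$ be the total variation distance between the trajectory laws of $\pi_t$ under $P_t$ and $\hat P_t$. For a comparator policy $\pi^\circ$, define

$$u_t\triangleq q^{\hat P_t,\pi^\circ},\qquad\rho_t\triangleq\sum_z\frac{u_t(z)}{\hat q_t(z)},\qquad V_t^\circ\triangleq V^{P_t,\pi^\circ}(\cdot\,;\ell_t).$$

**Lemma 3.2.** *We have $J_t(\pi_t)-J_t(\pi^\circ)=\mathbb E_t\langle\hat q_t-u_t,g_t\rangle+B_t$, where*

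$$|B_t|\le\rho_tZ_t,\qquad Z_t\triangleq\sum_{x\ne x_L}\min\{\delta_t,q_t(x)\}\,\big|\hat V_t(x)-V_t^\circ(x)\big|.$$

Lemmas 3.1 and 3.2 are proved in Appendix B. The bias is now a transition gap times a value gap, and $1/\eta$ only has to dominate $\sum_tZ_t$.

In Zhang (2026), the value estimate tracks the learner's own policy. Here it must track the unknown comparator. Lemma 4.1 below supplies a near-optimal comparator whose values are close to $V^*$, so we aim to estimate $V^*$.

### 3.3 Designing the Value Estimate

We can afford about $\sqrt T$ exploratory episodes. If all of them start at $x_0$, a state reached with probability $\varepsilon$ receives only $\varepsilon\sqrt T$ samples. We therefore start exploration *from $x$*, on some of the occasions when the learner's own policy arrives there.

**Probes.** A *probe* at $x$ keeps its own smoothed model $\tilde P$, given by (1), and its own average losses $\tilde\ell$, which are zero at unvisited pairs. Whenever it is given control at $x$, it performs a *rollout*:

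1. Record the optimal value of $x$ in $(\tilde P,\tilde\ell)$.
2. Draw a pair $z$ uniformly. Finish the episode with a policy $\pi^z$ that maximizes the probability of visiting $z$ from $x$ under $\tilde P$.
3. Add these observations to $(\tilde P,\tilde\ell)$.

Its output is the average of the recorded values, or zero if there are none.

**Estimators.** An *estimator* for $x$ receives calls and publishes a value, initially zero. It works in phases $r=0,1,\dots$, and phase $r$ consists of $2^r$ calls. Each phase starts a fresh probe. A call is accepted with probability $\beta_r=\min\{1,2^{-r}\sqrt T\}$, and an accepted call gives the probe one rollout. At the end of the phase, the probe's output becomes the published value. Spreading the rollouts over the phase prevents the adversary from targeting them.

**Levels.** A single estimator would overweight the episodes in which the policy often visits $x$. Their corruption could then affect many other episodes. We keep a separate estimator $(x,j)$ for each integer $0\le j\le\log_2(T+X)$. It is *active* in episode $t$ if $2^{-j-1}<\hat q_t(x)\le2^{-j}$, and it is used and called only when active.

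### 3.4 Algorithm Overview and Guarantee

The base learner takes a corruption budget $\theta$. BIRD chooses among logarithmically many budgets. Below, $C_1$ and $C_2$ are absolute constants.

**Algorithm 1: Base$(\theta)$.** Set $\eta=1/\big(C_1\Lambda^{11}(\theta+\sqrt T)\big)$ and $\zeta=(nT)^{-3}$. At the start of each epoch, compute $\hat P$ by (1) from all earlier update episodes. Then start a new $\mathrm{MD}(\Omega,\eta)$ on $\Omega=(1-\zeta)\mathcal Q(\hat P)+\zeta q^{\hat P,\mathrm{unif}}$, where $\mathrm{unif}$ is the uniform policy. In episode $t$:

1. Take the iterate $\hat q_t$ and set $\pi_t(a|x)\propto\hat q_t(x,a)$. For $x\ne x_L$, let $\hat V_t(x)$ be the value published by the active estimator for $x$.
2. Flip a fair coin.
   - On heads, run an update episode and form $g_t$ by (2).
   - On tails, set $g_t=0$, draw a target $x\in\mathcal X$ uniformly, and play $\pi_t$. If $x\ne x_L$ and $x$ is reached, call its active estimator. If the call is accepted, the probe finishes the episode.
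3. Feed $g_t$ to MD. End the epoch if a count $K(z)$ of the update episodes has just reached one of $1,2,4,\dots$.

**Algorithm 2: BIRD.** Let $I=\lceil\log_2T\rceil+1$ and $\eta_0=1/(C_2\Lambda^{13}\sqrt T)$. Run $\mathrm{MD}(\Omega_0,\eta_0)$, where $\Omega_0$ is the set of distributions on $\{0,\dots,I-1\}$ with all entries at least $1/(IT)$. In episode $t$:

1. Take the iterate $p_t$. For each $i$, let $\gamma_t(i)$ be the largest power of two not exceeding $\min_{s\le t}p_s(i)$. If $t=1$ or $\gamma_t(i)$ has changed, replace learner $i$ by a fresh Base$(2^i\gamma_t(i))$.
2. Draw $i_t\sim p_t$. With probability $\gamma_t(i_t)/p_t(i_t)$, declare the episode *kept* for learner $i_t$.
3. Run one episode of learner $i_t$. If the episode is not kept, restore that learner's previous state.
4. Feed MD the vector with entries $\mathbf 1\{i=i_t\}Y_t/p_t(i)$.

Each episode requires dynamic programming and convex programs over explicit polytopes. As is usual for occupancy-measure methods, we treat these programs as solved exactly in polynomial time.

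**Theorem 3.3.** *For suitable absolute constants $C_1$ and $C_2$, BIRD satisfies, for every nominal MDP,*

$$\mathrm{Reg}=O\big(\Lambda^{15}(\sqrt T+\Gamma)\big).$$

We have not optimized the exponent of $\Lambda$.

## 4 Analysis

We first analyze one *run* of Base$(\theta)$. A run consists of $\tau\le T$ of the original episodes, which we renumber $1,\dots,\tau$. They may be selected adaptively, provided that each is selected before it is played. The expectation $\mathbb E_t$ conditions on this selection. The objects $\bar c,\Phi,\Psi,\pi^\circ$ always refer to the full sequence. Let $W\triangleq\sum_{t\le\tau}\omega_t$.

The learner follows $\pi_t$ unless a call is accepted. Lemma 3.2 therefore gives

$$\mathbb E\sum_{t\le\tau}\big(Y_t-J_t(\pi^\circ)\big)\le\mathbb E\Big[\underbrace{L\cdot\#\{\text{rollouts}\}}_{\text{Probe-Cost}}+\underbrace{\sum_{t\le\tau}\langle\hat q_t-u_t,g_t\rangle}_{\text{OMD-Regret}}+\underbrace{\sum_{t\le\tau}\rho_tZ_t}_{\text{Comp-Bias}}\Big].\tag{3}$$

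Appendix C defines a concentration event $\mathcal E$ with $\Pr[\mathcal E^c]=O((nT)^{-15})$ and proves the lemmas below.

### 4.1 Bounding Each Term

**The comparator.** We may restrict attention to a policy that is nearly optimal for the nominal MDP at every state.

**Lemma 4.1.** *There is a policy $\pi^\circ$, determined by the adversary's sequence and the nominal MDP, such that on the full sequence*

$$\sum_{t=1}^TJ_t(\pi^\circ)\le\min_\pi\sum_{t=1}^TJ_t(\pi)+16L^4\Gamma,\qquad\|V_t^\circ-V^*\|_\infty\le L^2(c_t+2\bar c)\quad\text{for all }t.$$

**The transition gap.** Up to a statistical error, $\delta_t$ obeys the same product inequality as $\alpha_t$.

**Lemma 4.2.** *On $\mathcal E$, there are numbers $\kappa_t\ge0$ such that*

$$\delta_tv\le\kappa_t+2L\Psi(v)\qquad\text{for all }t\le\tau\text{ and }v\in[0,1],\tag{4}$$

*and $G\triangleq\sum_{t\le\tau}(\kappa_t+2L\omega_t)=O\big(\Lambda^2(\sqrt T+W)\big)$.*

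**The value gap.** An estimator is about as accurate as the average corruption of its calls allows.

**Lemma 4.3.** *On $\mathcal E$, the value published by an estimator for $x$ during its phase $r$ differs from $V^*(x)$ by*

$$O(\Lambda^5)\Big(T^{-1/4}+2^{-r/2}+2^{-r}\sum_sc_s\Big),$$

*where $s$ ranges over the episodes of its calls in earlier phases.*

**Bounding Comp-Bias.** The levels let us multiply these two estimates.

**Lemma 4.4.** *On $\mathcal E$, $\sum_{t\le\tau}Z_t=O\big(\Lambda^{10}(\sqrt T+W)\big)$. The hidden constant does not depend on $C_1$.*

**Bounding OMD-Regret and Probe-Cost.** When the budget is large enough, the negative term of Lemma 3.1 cancels Comp-Bias. In the next lemma, $C_0$ is the constant of Lemma C.1.

**Lemma 4.5.** *Let $C_1$ be large enough. If $W\le4\theta+2C_0\iota$ with probability at least $1-(nT)^{-20}$, then*

$$\mathbb E\sum_{t\le\tau}\big(Y_t-J_t(\pi^\circ)\big)\le C_3\Lambda^{13}(\theta+\sqrt T),$$

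*where $C_3$ depends only on $C_0$ and $C_1$.*

### 4.2 Proof of Theorem 3.3

We return to the original numbering of episodes. Since $\Gamma\le T$, some $i<I$ satisfies $\Gamma\le2^i\le2\Gamma+1$. Let $\mathcal L_t\in[0,L]$ be the expected loss of learner $i$ in episode $t$, given the past, if it is chosen.

Apply Lemma 3.1 to the master with $u=(1-1/T)e_i+\mathbf 1/(IT)$. The master's input has inner product $Y_t$ with $p_t$. Each of its entries has conditional mean in $[0,L]$, and entry $i$ has conditional mean $\mathcal L_t$. Since $u(i)\ge1/2$,

$$\mathbb E\sum_t(Y_t-\mathcal L_t)\le O\Big(\frac{\iota^2}{\eta_0}+\eta_0L^2T+L\Big)-\frac{\mathbb E R_T(i)}{8\eta_0}.\tag{5}$$

Fix one of the $O(\iota)$ possible values $\gamma$ of $\gamma_t(i)$. The episodes with $\gamma_t(i)=\gamma$ form an interval. Condition on the past at its start, if it occurs.

Each episode of the interval is kept for learner $i$ with conditional probability $\gamma$. The kept episodes form a run of Base$(\theta)$ with $\theta=2^i\gamma$. By Lemma C.1, with probability at least $1-(nT)^{-20}$,

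$$W\le2\gamma\sum_{t=1}^T\omega_t+2C_0\iota\le4\theta+2C_0\iota.$$

Lemma 4.5 then gives, under this conditioning,

$$\mathbb E\sum_{t:\gamma_t(i)=\gamma}\big(\mathcal L_t-J_t(\pi^\circ)\big)=\frac1\gamma\,\mathbb E\sum_{t\text{ in the run}}\big(Y_t-J_t(\pi^\circ)\big)\le C_3\Lambda^{13}\Big(2^i+\frac{\sqrt T}\gamma\Big).$$

Over the values of $\gamma$ that occur, $\sum1/\gamma\le2/\gamma_T(i)\le4R_T(i)$. Hence

$$\mathbb E\sum_t\big(\mathcal L_t-J_t(\pi^\circ)\big)\le O(\Lambda^{14}2^i)+4C_3\Lambda^{13}\sqrt T\;\mathbb ER_T(i).\tag{6}$$

For $C_2\ge32C_3$, the last term of (5) cancels the last term of (6). Adding (5), (6) and the first inequality of Lemma 4.1 proves the theorem. ∎

## 5 A Matching Computational Lower Bound

The term $\sqrt T$ is necessary already for two-armed bandits (Auer et al., 2002). The next theorem shows that efficient learners must also pay $\Gamma$. Its proof, in Appendix D, is a reduction from Max-Cut in the spirit of Even-Dar et al. (2004).

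**Theorem 5.1.** *Let integers $1\le k\le T$ and rationals $0<\varepsilon\le c\le1$ be functions of $N$ computable in time $\mathrm{poly}(N)$, with $T\le\mathrm{poly}(N)$. Consider the instances with $X=2N+2$ and $A=2$ in which $\alpha_t\le\varepsilon$ and $c_t\le c$ for $t\le k$, and $c_t=0$ afterwards. If a polynomial-time learner has*

$$\mathrm{Reg}\le\frac{k\varepsilon c}{6N^4}$$

*on all these instances for all large $N$, then $\mathrm{NP}=\mathrm{RP}$. This holds even if the learner knows the nominal MDP and sees $(P_t,\ell_t)$ after each episode. When $c=\varepsilon$, it holds even if the losses are never corrupted.*

Every pair of sequences satisfies $\Gamma\le(1+\ln T)\max_kk\alpha_k^\downarrow c_k^\downarrow$. So any efficiently computable corruption profile admits hard instances at regret $\Gamma/\mathrm{poly}(X,\log T)$.

The exponents are also sharp. Fix $\xi\in(0,1)$ and take $\varepsilon=c=N^{-b}$ and $k=T=N^{\lceil3b/\xi\rceil}$ for a large integer $b$. Then $T^{1-\xi}+T\varepsilon^{2+\xi}\le2N^{-b\xi}T\varepsilon^2$. Thus, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time learner has regret $\tilde O(T^{1-\xi}+\sum_tc_t^{2+\xi})$. Taking $c=1$ similarly excludes $\tilde O(T^{1-\xi}+\sum_t\alpha_t^{1+\xi})$ for arbitrary losses.

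## 6 Conclusion

Assuming $\mathrm{NP}\ne\mathrm{RP}$, the optimal regret of polynomial-time learners in corrupted MDPs is $\sqrt T+\sum_t\alpha_t^\downarrow c_t^\downarrow$, up to factors polynomial in $X$, $A$ and $\log T$. The injected value estimate lets mirror descent learn the first-order effect of corruption as if it were an adversarial loss. Removing the remaining second-order effect is NP-hard.

Our guarantee holds in expectation against an oblivious adversary, and the learner may switch policies once within an episode. Lifting these restrictions and finding the right dependence on $X$ and $A$ remain open.

## Appendix A. Omitted Details in Section 2

**Proof of Lemma 2.1.** Part (a) is the expectation of the telescoping sum of $\varphi(x_{h+1})-\varphi(x_h)$ along a trajectory.

For (b), take $\varphi=V^{P'',\pi}(\cdot\,;\ell'')$. By (a), the difference of the two values is $\langle q^{P',\pi},\ell'+P'\varphi-\varphi\rangle$. The Bellman equation for $\varphi$ turns this into $\langle q^{P',\pi},\ell'-\ell''+(P'-P'')\varphi\rangle$. On successor states, $\varphi$ lies in $[0,L-1]$, which gives the bound.

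For (c), couple the two trajectories optimally at each step until they separate. They first separate at $z$ with probability at most $q^{P',\pi}(z)\mathrm{TV}(P',P'')(z)$. ∎

**Proof of Lemma 2.2.** Define

$$\phi(u)=\max\big(\{u\}\cup\{c_t^\downarrow:\alpha_t^\downarrow\le u\}\big),\qquad\Phi(u)=\int_0^u\phi,\qquad\Psi(v)=\max_{u\in[0,1]}\big(uv-\Phi(u)\big).$$

Since $\phi$ is nondecreasing with values in $[0,1]$, both $\Phi$ and $\Psi$ are convex with values in $[0,1]$. The first inequality holds by definition. The second follows from $\Phi(u)\ge u^2/2$.

Both sequences are sorted, and $c_t^\downarrow\ge\alpha_t^\downarrow$. Hence $\phi(u)\le c_t^\downarrow$ for $u<\alpha_t^\downarrow$, and $\phi(u)\ge c_t^\downarrow$ for $u\ge\alpha_t^\downarrow$. The maximum defining $\Psi(c_t^\downarrow)$ is therefore attained at $\alpha_t^\downarrow$, so $\Phi(\alpha_t^\downarrow)+\Psi(c_t^\downarrow)=\alpha_t^\downarrow c_t^\downarrow$. Sum over $t$. ∎

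## Appendix B. Omitted Details in Section 3

**Proof of Lemma 3.1.** If $b_t(i)\neq0$, then $R_t(i)=1/p_t(i)$. Hence

$$0\le\eta p_t(i)b_t(i)=\frac14\Big(1-\frac{R_{t-1}(i)}{R_t(i)}\Big)\le\frac14\min\Big\{1,\ln\frac{R_t(i)}{R_{t-1}(i)}\Big\}.$$

Put $v_i=\eta p_t(i)(g_t(i)-b_t(i))\ge-1/2$. The optimality condition for $p_{t+1}$ gives

$$\eta\langle p_t-u,g_t-b_t\rangle\le D(u,p_t)-D(u,p_{t+1})+\max_{p>0}\big\{\eta\langle p_t-p,g_t-b_t\rangle-D(p,p_t)\big\}.$$

The maximum equals $\sum_i(v_i-\ln(1+v_i))$, which is at most

$$\sum_iv_i^2\le2\eta^2\sum_i\big(p_t(i)g_t(i)\big)^2+\frac\eta2\langle p_t,b_t\rangle.$$

Sum over $t$ and use

$$D(u,p_1)\le d\ln\frac1\nu,\qquad\sum_t\langle p_t,b_t\rangle\le\frac{d\ln(1/\nu)}{4\eta},\qquad\sum_t\langle u,b_t\rangle\ge\frac{\langle u,R_\tau\rangle-d}{4\eta}.\qquad∎$$

**Proof of Lemma 3.2.** Let $f=\ell_t+P_t\hat V_t-\hat V_t$. Then $\mathbb E_tg_t(z)=q_t(z)f(z)/\hat q_t(z)$. By Lemma 2.1(a),

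$$\mathbb E_t\langle\hat q_t,g_t\rangle=\langle q_t,f\rangle=J_t(\pi_t)-\hat V_t(x_0).$$

Let $w(z)=u_t(z)q_t(z)/\hat q_t(z)$. Since $q_t$ and $\hat q_t$ have the same policy,

$$w(x,a)=w(x)\pi^\circ(a|x),\qquad\text{where } w(x)=u_t(x)q_t(x)/\hat q_t(x)\text{ and }w(x_0)=1.$$

The Bellman equation for $\pi^\circ$ therefore gives $\langle w,\ell_t+P_tV_t^\circ-V_t^\circ\rangle=0$. With $\varphi=\hat V_t-V_t^\circ$, it follows that

$$\mathbb E_t\langle u_t,g_t\rangle=\langle w,f\rangle=\langle w,P_t\varphi-\varphi\rangle=J_t(\pi^\circ)-\hat V_t(x_0)+\sum_{x\ne x_0,x_L}F(x)\varphi(x).$$

Here $F(x)=\sum_zw(z)P_t(x|z)-w(x)$, with $z$ ranging over the layer before $x$. This proves the identity with $B_t=\sum_xF(x)\varphi(x)$.

It remains to bound $F(x)$. It is a difference of two numbers in $[0,\rho_tq_t(x)]$, so $|F(x)|\le\rho_tq_t(x)$. Also, since $u_t(x)=\sum_zu_t(z)\hat P_t(x|z)$,

$$F(x)=\sum_z\frac{u_t(z)}{\hat q_t(z)}\big[q_t(z)P_t(x|z)-\hat q_t(z)\hat P_t(x|z)\big]-\frac{u_t(x)}{\hat q_t(x)}\big[q_t(x)-\hat q_t(x)\big].$$

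Each bracket compares the probability of one event under the two trajectory laws, so its absolute value is at most $\delta_t$. The ratios in front of the brackets sum to at most $\rho_t$. Hence $|F(x)|\le\rho_t\delta_t$. ∎

## Appendix C. Omitted Details in Section 4

**Lemma C.1.** *There is an absolute constant $C_0$ with the following property. Take an adapted sequence of at most $T$ variables in $[0,1]$. Let $S_k$ be its partial sums and $M_k$ the partial sums of its conditional means. With probability at least $1-(nT)^{-20}$, for all $k$,*

$$|S_k-M_k|\le C_0\sqrt{k\iota},\qquad S_k\le2M_k+C_0\iota,\qquad M_k\le2S_k+C_0\iota.$$

**Proof.** The first bound is Azuma's inequality with a union bound. On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. So $e^{S_k-2M_k}$ and $e^{M_k/2-S_k}$ are supermartingales, and Ville's inequality gives the other two bounds. ∎

Let $\mathcal E$ be the event that Lemma C.1 holds for the sequences named below and in Sections C.2–C.4. Each term is conditioned on everything that happened before it was drawn, and sequences that stop early are padded with zeros. A run has $O(X\iota^2)$ probes and $O(n^3\iota^2)$ such sequences, so $\Pr[\mathcal E^c]=O((nT)^{-15})$.

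First apply the lemma to the successor indicators and the observed losses at each pair, both in the model of Base and in each probe. Suppose that a model $(P',\ell')$ uses $k\ge1$ samples of $z$, from episodes $t_1,\dots,t_k$. Smoothing moves the empirical distribution by at most $X/k$. Therefore, on $\mathcal E$,

$$\mathrm{TV}(P',P)(z)\le s(k)+\frac1k\sum_{i\le k}\alpha_{t_i},\qquad|\ell'(z)-\ell(z)|\le s(k)+\frac1k\sum_{i\le k}c_{t_i},\tag{7}$$

where $s(k)=\min\{1,(C_0+1)X\sqrt{\iota/k}\}$. With $s(0)=1$ and empty averages equal to zero, (7) also holds for $k=0$.

### C.1 Proof of Lemma 4.1

Let $\pi^\dagger$ be optimal at every state of the nominal MDP. If $\bar c=0$, take $\pi^\circ=\pi^\dagger$. Otherwise, define

$$\Delta=\ell+PV^*-V^*\ge0,\qquad e_t=\ell_t-\ell+(P_t-P)V^*,\qquad\bar e=\frac1T\sum_te_t.$$

Then $|e_t|\le Lc_t$, and $\Delta$ vanishes on the actions of $\pi^\dagger$. Let $\Delta'=\min\{\Delta,3L^2\bar c\}$. Choose a deterministic $\pi^\circ$ that is optimal at every state for the transition $P$ and the loss $\Delta'+\bar e$. Comparing it with $\pi^\dagger$ gives, for all $x$,

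$$V^{P,\pi^\circ}(x;\Delta')\le V^{P,\pi^\dagger}(x;\bar e)-V^{P,\pi^\circ}(x;\bar e)\le2L^2\bar c.$$

In particular, $\Delta'=\Delta$ on all actions of $\pi^\circ$. By Lemma 2.1(a),

$$0\le V^{P,\pi^\circ}(x;\ell)-V^*(x)=V^{P,\pi^\circ}(x;\Delta)\le2L^2\bar c.$$

Lemma 2.1(b) gives $|V_t^\circ(x)-V^{P,\pi^\circ}(x;\ell)|\le L^2c_t$. This proves the second claim.

For any policy $\pi$, Lemma 2.1(a) also gives

$$J_t(\pi)-V^*(x_0)=\langle q^{P_t,\pi},\Delta+e_t\rangle\ge\langle q^{P_t,\pi},\Delta'+e_t\rangle,$$

with equality for $\pi^\circ$. By Lemma 2.1(c), replacing $P_t$ by $P$ on the right changes it by at most $2L^2\alpha_t(3L^2\bar c+Lc_t)$. After this replacement, the sum over $t$ is minimized by $\pi^\circ$. Hence

$$\sum_t\big(J_t(\pi^\circ)-J_t(\pi)\big)\le4L^2\sum_t\alpha_t(3L^2\bar c+Lc_t)\le16L^4\Gamma.$$

The last step uses $\sum_t\alpha_tc_t\le\Gamma$ and $\sum_t\alpha_t\bar c\le\Gamma$, which follow from Lemma 2.2 and Jensen's inequality. ∎

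### C.2 Proof of Lemma 4.2

Let $k_t(z)$ be the number of samples behind $\hat P_t(\cdot|z)$, and let $\bar\alpha_t(z)$ be their average transition corruption. Lemma 2.1(c) and (7) give

$$\delta_t\le L\alpha_t+\langle q_t,\,s(k_t)+\bar\alpha_t\rangle.$$

Set $f_t(z)=s(k_t(z))+\Phi(\bar\alpha_t(z))\in[0,2]$ and $\kappa_t=L\Phi(\alpha_t)+\langle q_t,f_t\rangle$. Since $\sum_zq_t(z)=L$, Lemma 2.2 gives (4).

Fix $z$ and consider the $i$-th update episode that visits it. For $i\ge2$, the epoch rule gives $k_t(z)\ge i/2$. By Jensen's inequality,

$$f_t(z)\le O\big(X\sqrt{\iota/i}\big)+2W/i.$$

The sum over these visits is $O(X\sqrt{\iota T}+\iota W)$.

Now apply Lemma C.1 to $\frac12f_t(z)\mathbf 1\{t\text{ is an update episode that visits }z\}$, whose conditional mean is $q_t(z)f_t(z)/4$. This yields $\sum_tq_t(z)f_t(z)=O(X\iota\sqrt T+\iota W)$. Summing over $z$ bounds $G$. ∎

### C.3 Proof of Lemma 4.3

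*One probe.* Index the rollouts of a probe at $x$ by $i$. Write $P_i$ and $c_i$ for the transition and corruption of rollout $i$, and $v_i$ for the recorded value. All occupancy measures here start from $x$. Let $H_m=\sum_{i\le m}c_i$, and let

$$\mathrm{err}_i=\mathrm{TV}(\tilde P_i,P)+|\tilde\ell_i-\ell|\le2$$

be the error of the model before rollout $i$. By Lemma 2.1(b) and the choice of $\pi_i^z$,

$$|v_i-V^*(x)|\le L\max_\pi\langle q^{\tilde P_i,\pi},\mathrm{err}_i\rangle\le L\sum_zq^{\tilde P_i,\pi_i^z}(z)\,\mathrm{err}_i(z).$$

By Lemma 2.1(c), $q^{\tilde P_i,\pi_i^z}(z)\le q^{P_i,\pi_i^z}(z)+\langle q^{P_i,\pi_i^z},\mathrm{err}_i\rangle+Lc_i$. Therefore

$$|v_i-V^*(x)|\le3L\sum_z\langle q^{P_i,\pi_i^z},\mathrm{err}_i\rangle+2L^2nc_i.\tag{8}$$

Fix a pair $z'$. By (7), the sum of $\mathrm{err}_i(z')$ over the rollouts $i\le m$ that visit $z'$ is $O(X\sqrt{\iota m}+\iota H_m)$. Apply Lemma C.1 to $\frac12\mathrm{err}_i(z')\mathbf 1\{\text{rollout }i\text{ visits }z'\}$. Since $z$ is drawn uniformly from at most $n$ pairs,

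$$\sum_{i\le m}\sum_zq^{P_i,\pi_i^z}(z')\,\mathrm{err}_i(z')=O\big(nX\iota(\sqrt m+H_m)\big).$$

Sum over $z'$ and substitute into (8). For every $m\ge1$, the output after $m$ rollouts has error

$$O(\Lambda^4)\big(m^{-1/2}+H_m/m\big).\tag{9}$$

*One phase.* Published values lie in $[0,L]$, which settles $r=0$. For $r\ge1$, let $\mu=2^{r-1}\beta_{r-1}=\min\{2^{r-1},\sqrt T\}$. Apply Lemma C.1 to the acceptance indicators of phase $r-1$, and to their products with $c_s$. That phase's probe then satisfies

$$m\ge\frac{\mu-C_0\iota}2,\qquad H_m\le2\beta_{r-1}\sum_sc_s+C_0\iota.$$

If $\mu\ge2C_0\iota$, then $m\ge\mu/4$, and (9) is $O(\Lambda^4)\big(\sqrt{\iota/\mu}+2^{-r}\sum_sc_s\big)$. If $\mu<2C_0\iota$, the same bound follows from the trivial error bound $L$. Finally, $\mu^{-1/2}=O(T^{-1/4}+2^{-r/2})$. ∎

### C.4 Proof of Lemma 4.4

Split $|\hat V_t-V_t^\circ|\le|V_t^\circ-V^*|+|\hat V_t-V^*|$. By Lemma 4.1 and (4), the first part contributes at most

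$$XL^2\sum_t\delta_t(c_t+2\bar c)\le3XL^2G.$$

For the second part, fix an estimator $(x,j)$ and a phase $r$ in which it is used. Let $\mathcal T$ be the set of episodes that begin with this estimator active and in a phase at most $r$. Define

$$Q=\sum_{t\in\mathcal T}q_t(x),\qquad D=\sum_{t\in\mathcal T}\delta_t,\qquad M=\min\{Q,D\},\qquad U=\sum_{t\in\mathcal T}q_t(x)c_t.$$

An episode of $\mathcal T$ calls the estimator with conditional probability $q_t(x)/(2X)$, and $\mathcal T$ contains fewer than $2^{r+1}$ calls. Apply Lemma C.1 to the call indicators and to their products with $c_t$. It shows that $Q=O(\Lambda2^r)$, and that the total corruption of these calls is at most $U+C_0\iota$. By Lemma 4.3, phase $r$ contributes at most

$$O(\Lambda^5)\Big(T^{-1/4}D+2^{-r/2}Q+2^{-r}Q\iota+2^{-r}MU\Big)\tag{10}$$

to $\sum_t\min\{\delta_t,q_t(x)\}\,|\hat V_t(x)-V^*(x)|$.

By (4) and $\Psi(v)\le v^2/2$, the first term in parentheses is at most $G+L\sqrt T$. Since $2^r\le T+1$, the next two are $O(\Lambda\sqrt T)$ and $O(\Lambda^2)$.

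The last term is where the levels matter. On $\mathcal T$ we have $|q_t(x)-\hat q_t(x)|\le\delta_t$, so

$$q_t(x)\le2^{-j}+\delta_t,\qquad2^{-j}\le2\big(q_t(x)+\delta_t\big).$$

Let $\tilde c$ be the average of $c_t$ over $\mathcal T$. These two inequalities give

$$U\le2^{-j}|\mathcal T|\,\tilde c+\sum_{t\in\mathcal T}\delta_tc_t\le2(Q+D)\tilde c+\sum_{t\in\mathcal T}\delta_tc_t.$$

Since $M(Q+D)\le2QD$ and $M\le Q$,

$$MU\le Q\Big(4\sum_{t\in\mathcal T}\delta_t\tilde c+\sum_{t\in\mathcal T}\delta_tc_t\Big)\le5QG.$$

The last step uses (4) and $|\mathcal T|\Psi(\tilde c)\le\sum_{t\in\mathcal T}\Psi(c_t)$. Hence $2^{-r}MU=O(\Lambda G)$.

By Lemma 4.2, (10) is $O(\Lambda^8(\sqrt T+W))$. There are $O(X\iota^2)=O(\Lambda^2)$ triples $(x,j,r)$, and summing over them proves the lemma. ∎

### C.5 Proof of Lemma 4.5

Each phase accepts at most $\sqrt T$ calls in expectation. So the expected Probe-Cost is $O(LX\iota^2\sqrt T)$.

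Within an epoch, $u_t$ is constant. Let $u_t'=(1-\zeta)u_t+\zeta q^{\hat P_t,\mathrm{unif}}\in\Omega$, so that $u_t'\ge u_t/2$. The bracket in (2) lies in $[-L,L]$, and $q_t(x)/\hat q_t(x)\le T+X$. Hence $|\mathbb E_tg_t(z)|\le L(T+X)$. Replacing $u_t$ by $u_t'$ thus changes the expected OMD-Regret by at most $2\zeta L^2T(T+X)\le2$.

All entries of vectors in $\Omega$ are at least $(nT)^{-4}$. Also $|\hat q_t(z)g_t(z)|\le2L$, and at most $L$ of these products are nonzero. Lemma 3.1 therefore gives, for each epoch $\mathcal I$,

$$\sum_{t\in\mathcal I}\big(\langle\hat q_t-u_t',g_t\rangle+\rho_tZ_t\big)\le O\Big(\frac\Lambda\eta\Big)+8\eta L^3|\mathcal I|+\Big(\sum_{t\le\tau}Z_t-\frac1{8\eta}\Big)\max_{t\in\mathcal I}\rho_t.$$

Suppose that $\mathcal E$ holds and $W\le4\theta+2C_0\iota$. Then Lemma 4.4 gives $\sum_tZ_t=O(\Lambda^{11}(\theta+\sqrt T))$, so the last term is nonpositive for large $C_1$. The complementary event has probability $O((nT)^{-15})$, and on it the last term is at most $(nT)^7$.

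There are $O(\Lambda)$ epochs. The right-hand side of (3) is therefore

$$O\Big(\frac{\Lambda^2}\eta+\eta L^3T+LX\iota^2\sqrt T\Big)=O\big(\Lambda^{13}(\theta+\sqrt T)\big).\qquad∎$$

## Appendix D. Omitted Details in Section 5

**Proof of Theorem 5.1.** Take a graph on $\{0,\dots,N-1\}$ with a nonempty edge set $E$. Let the actions be $\pm1$, and let $p=1-1/N$, so that $p^N\ge1/4$.

*The nominal MDP.* It starts at $s_0$. Each layer $h\in\{1,\dots,N\}$ has a live state $s_h$ and a dead state, and layer $N+1$ is terminal. For $h<N$, either action leads from $s_h$ to $s_{h+1}$ with probability $p$, and to the dead state otherwise. Dead states never return to live ones. All nominal losses are zero.

*The corruption.* Independently in each episode $t\le k$, draw a uniform edge $\{i<j\}$ and a uniform sign $\sigma$. Change the transition at $s_i$ and the loss at $s_j$ to

$$P_t(s_{i+1}|s_i,a)=p\Big(1+\frac{\sigma a\varepsilon}N\Big),\qquad\ell_t(s_j,a)=c\,p^{N-j}\,\frac{1+\sigma a}2.$$

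These are valid, with $\alpha_t\le\varepsilon$ and $c_t\le c$.

Playing $a\in\{\pm1\}^N$ on the live states reaches $s_j$ with probability $p^j(1+\sigma a_i\varepsilon/N)$. Averaged over the sign and the edge, its loss is

$$F(a)=\frac{cp^N}2\Big(1+\frac\varepsilon N\Big(1-\frac{2\,\mathrm{cut}(a)}{|E|}\Big)\Big).$$

Let $a^*$ be a maximum cut. Every smaller cut has $F(a)-F(a^*)\ge c\varepsilon/(2N^3)$.

*The reduction.* Simulate the learner. At the start of episode $t$, fix its random bits and show a copy of it the live path with zero losses. Let $a^{(t)}$ be the actions of the copy.

The vector $a^{(t)}$ is independent of that episode's edge and sign. While it is alive, the real learner follows $a^{(t)}$ through layer $j$, after which there is no loss. So $\mathbb EY_t=\mathbb EF(a^{(t)})$. In uncorrupted episodes, all strategies have the same expected loss. Averaging the assumed regret bound over the adversary's draws gives

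$$\frac{c\varepsilon}{2N^3}\sum_{t\le k}\Pr\big[a^{(t)}\text{ is not a maximum cut}\big]\le\frac{k\varepsilon c}{6N^4}.$$

Thus the best of $a^{(1)},\dots,a^{(k)}$ is a maximum cut with probability at least $2/3$. Max-Cut is NP-hard (Garey et al., 1976), so $\mathrm{NP}=\mathrm{RP}$. Revealing the nominal MDP and past episodes does not affect this argument.

*Uncorrupted losses.* When $c=\varepsilon$, use instead a fixed loss of one at $s_N$ and zero elsewhere. Perturb the transitions at both $s_i$ and $s_j$ as above, with the same sign $\sigma$. Then

$$F(a)=p^N\Big(1+\frac{\varepsilon^2}{N^2}\Big(1-\frac{2\,\mathrm{cut}(a)}{|E|}\Big)\Big).$$

The real learner follows $a^{(t)}$ as long as it is alive, and the gap is at least $\varepsilon^2/N^4$. The same conclusion follows. ∎
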